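# The Price of Prior-Free Probing in Non-Parametric Bandit Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Detection-based algorithms for non-stationary bandits monitor a continuous action set through a fixed covering set, whose resolution amounts to a prior on the size of the changes. We determine the cost of dropping this prior. For Hölder and Matérn changes of known smoothness $\beta$ on $[0,1]^d$, the cost is a constant factor. One adaptive detector has mean delay $\mathcal O(\Delta^{-2}(\Delta^{-d/\beta}+\log T))$ for every change size $\Delta$, which is optimal even when $\Delta$ is known. Round-robin probing needs $\Omega(\Delta^{-2-d/\beta}\log T)$. In contrast, a factor $\log\log(1/\Delta)$ is unavoidable with finitely many arms, or when $\beta$ is also unknown. One law explains all three cases. Each kind of change defines a space–time box, and the price of monitoring several kinds at once is, up to constants, the logarithm of the length of the longest chain of nested boxes.

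## I. Introduction

A bandit algorithm that restarts after a change can react only as fast as its probes reveal that change. Detection Augmented Learning (DAL), due to Gerogiannis, Huang, Bose and Veeravalli [1], cycles through a finite covering set and passes the outcomes to a change detector. In Hölder bandits (HBs) and kernelized bandits (KBs) this set is a grid, and [1] notes that matching its resolution to the smallest change would require a prior. The same paper finds, in linear bandit experiments, that data-driven probing shortens the mean detection delay. These observations suggest a question. *If probes may go anywhere and depend on the data, can a detector that does not know the size of the change be as fast as one tuned to it?*

We count time in probes. In round $t$, the detector chooses $A_t\in\mathcal A=[0,1]^d$ and observes
$$X_t=f(A_t)+h(A_t)\mathbf 1\{t\ge\nu\}+\varepsilon_t .$$
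The change-point $\nu$ and the change $h$ are unknown. As is usual in controlled sensing, $f$ is known; Remark III.8 treats an estimated $f$. The noises are independent, centered and $1$-sub-Gaussian. In all lower bounds they are standard Gaussian.

Write $\mathbb P_{\nu,h}$ for this law and $\mathbb P_\infty$ for the law without a change. Fix a horizon $T\ge2$ and a level $\delta_{\rm F}\le1/8$. A detector with alarm time $\tau$ is *admissible* if $\mathbb P_\infty(\tau\le T)\le\delta_{\rm F}$. Its mean delay is
$$D(h):=\max_{\nu\le T}\mathbb E_{\nu,h}\big[(\min\{\tau,T\}-\nu+1)^+\big].$$
Throughout, $L:=\log(T/\delta_{\rm F})$.

In HBs, changes belong to the class $\mathcal H_\beta$ of functions with $|h(a)-h(a')|\le B\|a-a'\|_\infty^\beta$, where $0<\beta\le1$. In KBs, they belong to the ball $\mathcal K_\beta$ of radius $B$ in the reproducing kernel Hilbert space of a Matérn kernel of smoothness $\beta>0$.

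Change detection with adaptive sampling has mostly been studied for a fixed model as the false-alarm rate vanishes [2]–[5]. Recent work on functional data uses the same benchmark [6]. That limit keeps the time needed to confirm a change and hides the time needed to find it, which dominates when the change is small and localized.

Adaptation costs are known in related problems. Passive sup-norm testing pays a logarithm for the unknown location [7]. Tree-based optimization methods lose logarithmic factors by dividing their budget among depths [8]. Iterated logarithms arise in sequential and adaptive testing from the control of false positives [9], [10]. The one found here comes from competition for probes.

Our construction borrows knockout tournaments [11], [12], debt counters from fair queueing [13], and rotor routing [14]. Our lower bound combines the second-moment method for mixtures [15] with Doob's upcrossing inequality.

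**Contributions.** We introduce Debt-Balanced Probing (DBP), in which one probe serves adaptive searches at many resolutions. For HBs and Matérn KBs, it attains the optimal delay for all change sizes at once, with no logarithmic loss. We also prove that searches with nested space–time boxes cannot share probes in this way. In the search-dominated regime, the two results determine the price of prior-free probing for every family of scales, up to constants.

## II. The DBP Framework

DBP has three components: a tournament for each scale, routers that let tournaments share probes, and a confirmation queue. We describe it for upward changes, using the residuals $X_t-f(A_t)$. The full detector alternates between this procedure and a copy that uses negated residuals.

**Scales.** Fix a power of two $\rho\ge512$ and let $b=\rho^d$. Partition $\mathcal A$ into $b^j$ half-open cubes of side $\rho^{-j}$, closed on the boundary of $\mathcal A$. These are the *cells of level $j$*, and they form a tree. For a level-$j$ cell $u$, let $x_u$ be its lowest corner, and let $u[r]$ be the level-$(j+r)$ cell containing $x_u$.

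A *scale* is a pair $s=(j,k)$ of positive integers, with
$$M_s=b^j,\qquad \Delta_s=2^{-k},\qquad W_s=M_s\Delta_s^{-2}.$$
Thus $W_s$ is the time needed to measure every level-$j$ cell to accuracy about $\Delta_s$.

**Definition II.1.** A change $h$ *has scale* $s=(j,k)$ if $|h(a)|\ge\Delta_s$ for some $a$ and, for all $r\ge0$, its oscillation on each level-$(j+r)$ cell is at most $2^{-r}\Delta_s/32$.

**Lanes and Streams.** A *lane* is a set of scales with distinct levels such that $j'<j$ implies $W_{s'}\le W_s/(32b)$. In a lane, finer searches are slower. The input of DBP is a finite set $\mathcal S$ of scales, split into lanes $q=1,2,\dots$

Rounds are assigned to disjoint arithmetic progressions, called streams, whose steps are powers of two:

- the scan and the confirmation queue each have step $4$;
- lane $q$ has step in $[8q^2,16q^2)$;
- the gate of scale $(j,k)$ has step in $[16j^2k^2,32j^2k^2)$.

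The reciprocals sum to less than one, so these progressions exist by Kraft's inequality. Unused rounds probe an arbitrary point.

Scan and lane probes descend the tree from the root. Once a probe reaches or passes the largest level in $\mathcal S$, the corner of its cell is played. In the scan, each cell passes probes to its children cyclically. Hence any $b^j$ consecutive scan probes visit each level-$j$ cell once.

**Routers.** In each lane, every cell $v$ has routers $(v,\ell)$ for $\ell\ge1$. The $n$th probe to arrive at $v$ calls the router for which $2^{\ell-1}$ is the largest power of two dividing $n$. That router sends it directly to one of the $b^\ell$ descendants lying $\ell$ levels below $v$.

A router keeps a cyclic pointer over these targets and a debt for each, initially zero. If an *order* for a target is pending, the router fills it and increases that target's debt by one. Otherwise it advances the pointer until it meets a debt-free target and sends the probe there. Each indebted target passed on the way has its debt reduced by one.

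**Tournaments.** Each scale repeats Algorithm 1 in consecutive periods. Here $C_1$ is a sufficiently large integer depending on $b$, and $C_2$ is sufficiently large in terms of $b$ and $C_1$.

> **Algorithm 1: One period of scale $s=(j,k)$ in lane $q$**
>
> Let $\Delta=\Delta_s$ and $g=\min\{j,\lceil\log_2(2q)\rceil\}$. Let $n_s$ be the least power of two that is at least $C_2\Delta^{-2}(gM_s+L+k^4)$. A period has three phases of $n_s$ rounds each.
>
> A level-$j$ cell $u$ is *eligible* if, at the start of the period, no $u[r]$ with $g<r\le j$ has debt at the router $(v,2r)$, where $v$ is the level-$(j-r)$ ancestor of $u$.
>
> In stage $r$, each cell $v$ of level $j-r$ hosts a match. Its *champion* is the contestant with the highest score, provided that score is at least $\Delta/2$.
>
> 1. **Stage $g$.** The contestants at $v$ are the eligible cells inside $v$. Each is scored by the mean of its first $C_1g\Delta^{-2}$ scan residuals in this phase.
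> 2. **Stages $r=g+1,\dots,j$**, run consecutively for $2^{-r}n_s$ rounds each. The contestants at $v$ are the champions of its children. For each contestant $u$, order $Q_r=C_18^r\Delta^{-2}$ probes for $u[r]$ at router $(v,2r)$, and score $u$ by their mean residual. Unfilled orders lapse when the stage ends.
> 3. **Gate.** If the root has a champion $u$, probe $x_u$ in the first $C_1(j+k)\Delta^{-2}$ gate rounds of this phase. If the mean residual is at least $\Delta/2$, *nominate* $x_u$ with index $k$ at the end of the period.

Stage $r$ decides only the address digits between levels $j-r$ and $j+r$. Coarser searches are unaffected, because the probe stays in their cell. Finer searches in the lane are slower, so most of the borrowed probes are repaid within their time scale.

**Confirmation.** Nominees wait in a queue. Each confirmation round probes the nominee with the smallest index, oldest first, with ties broken in a fixed order. A nominee of index $k$ leaves after $N_k=\lceil1024L\rceil4^k$ probes. It triggers the alarm if their mean residual is at least $2^{-k}/8$.

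## III. Theoretical Insights

All proofs are in the Appendix. Call a scale *feasible* if $W_sL\le\sqrt T$. A *bump family* at scale $s=(j,k)$ assigns to each level-$j$ cell $u$ a change $h_{s,u}$ that vanishes outside $u$ and satisfies $\|h_{s,u}\|_\infty\le\Delta_s$.

### A. On Detection at a Known Scale

We first record the benchmark, which follows from standard changes of measure.

**Proposition III.1.** *There is a universal $c>0$ such that, for every bump family at a feasible scale $s$ and every admissible detector:*

1. *$\max_uD(h_{s,u})\ge c\Delta_s^{-2}(M_s+L)$.*
2. *If the probes are independent of the observations, then $\max_uD(h_{s,u})\ge c\Delta_s^{-2}M_sL$.*
3. *If $n\le T$ and $\max_u\mathbb P_{1,h_{s,u}}(\tau>n)\le\delta_{\rm D}\le1/8$, then $n\ge W_s\log(1/\delta_{\rm D})$.*

Part 3 explains our use of the mean delay. For the latency at confidence $\delta_{\rm D}=T^{-\eta}$ used in [1], no probing rule avoids the product $M_s\log T$.

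### B. On the Price of Prior-Free Probing

The *box* of a scale $s$ is a level-$j$ cell times a time interval of length $W_s$. We order scales by inclusion of their boxes.

**Definition III.2.** Write $s'\preceq s$ if $j'\ge j$ and $W_{s'}\le W_s$. The *depth* $m(\mathcal S)$ is the number of scales in a longest chain of $\mathcal S$.

**Theorem III.3.** *DBP is admissible. If $h$ has scale $s=(j,k)\in\mathcal S$ and $s$ is in lane $q$, then*
$$D(h)\le C\Delta_s^{-2}\big(M_s\log(2q)+L+k^4\big),$$
*where $C$ depends only on $b$. Moreover, $\mathcal S$ can be split into at most $m(\mathcal S)\log_2(32b)$ lanes.*

The bound does not depend on how many scales share a lane. Its dependence on the depth cannot be improved.

**Theorem III.4.** *Fix a chain of $m$ feasible scales and a bump family at each. For a universal $c>0$, every admissible detector satisfies*
$$\max_{s,u}\frac{D(h_{s,u})}{W_s}\ge c\log(2m).$$

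The reason is that a fast detector must sometimes oversample a box on the strength of noise alone. Along nested boxes, the sampling density is a nonnegative martingale, which can rise in this way only a bounded number of times on average.

The changes $\Delta_s\mathbf 1_u$ have scale $s$, and feasibility gives $k\le L$. Hence, if all scales in $\mathcal S$ are feasible and satisfy $M_s\ge L^4$, the two theorems yield
$$\boxed{\ \inf_{\text{admissible}}\ \max_{s\in\mathcal S}\ \sup_{h\text{ of scale }s}\ \frac{D(h)}{W_s}=\Theta\big(\log(2m(\mathcal S))\big).\ }$$

### C. On Order-Optimality in Bandit Settings

Below, $\Delta=\|h\|_\infty\in(0,1]$. Constants may depend on the function classes, but not on $\Delta$, $T$ or $\delta_{\rm F}$.

At fixed smoothness, a smaller change can be narrower and also takes longer to find. Its box is thinner and longer, so the depth is bounded.

**Corollary III.5 (Unknown size).** *For each of the classes $\mathcal H_\beta$ and $\mathcal K_\beta$, one admissible detector satisfies*
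$$D(h)\le C\Delta^{-2}\big(\Delta^{-d/\beta}+L\big)$$
*for all $h$ in the class. For all sufficiently small $\Delta$ and $T\ge C(L\Delta^{-2-d/\beta})^2$, this is minimax optimal up to constants, even among detectors that know $\Delta$. In the same range, data-independent probing has worst-case delay $\Omega(\Delta^{-2-d/\beta}L)$.*

When many sizes share one width, their boxes form a long chain.

**Corollary III.6 (Unknown smoothness).** *Fix $0<\beta_0<\beta_1\le1$. One admissible detector satisfies*
$$D(h)\le C\Delta^{-2}\big(\Delta^{-d/\beta}\log\log(4/\Delta)+L\big)$$
*for all $\beta\in[\beta_0,\beta_1]$ and $h\in\mathcal H_\beta$. Conversely, let $\epsilon$ be sufficiently small and $T\ge L^2\epsilon^{-C}$. Every admissible detector has $D(h)\ge c\Delta^{-2-d/\beta}\log\log(1/\Delta)$ for some such $\beta$ and $h$ with $\Delta\in[\epsilon^C,\epsilon]$.*

**Corollary III.7 (Fixed covering set).** *Consider $K$ unstructured arms, with $K\ge512$ a power of $512$. One admissible detector satisfies*
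$$D(h)\le C\Delta^{-2}\big(K\log\log(4/\Delta)+L+\log^4(2/\Delta)\big)$$
*for all $h$. If $4^mKL\le\sqrt T$, every admissible detector has $D(h)\ge cK\Delta^{-2}\log(2m)$ for some $h$ that moves one arm by $\Delta\in[2^{-m},1/2]$. The constants are universal.*

**Table I.** Order of $\Delta^2$ times the mean delay. The iterated logarithms are necessary in the sense of Corollaries III.6 and III.7. The last entry omits the term $\log^4(2/\Delta)$ of the upper bound.

| Setting | $M$ | Round-robin | Scale known | Prior-free |
|---|---|---|---|---|
| HBs and Matérn KBs, $\beta$ known | $\Delta^{-d/\beta}$ | $\Omega(ML)$ | $M+L$ | $M+L$ |
| HBs, $\beta$ unknown | $\Delta^{-d/\beta}$ | $\Omega(ML)$ | $M+L$ | $M\log\log\frac1\Delta+L$ |
| $K$ arms | $K$ | $\Omega(ML)$ | $M+L$ | $M\log\log\frac1\Delta+L$ |

**Remark III.8 (Estimated pre-change reward).** The proof of Theorem III.3 allows residuals formed from any fixed $\hat f$ with $\|\hat f-f\|_\infty\le\Delta_s/(64j)$ for all $s\in\mathcal S$. For $f\in\mathcal H_\beta$, averaging on a grid gives error at most $e$ with probability $1-\exp(-L)$, using $\mathcal O(Le^{-2-d/\beta})$ change-free probes. After such a window, the upper bound of Corollary III.5 holds for all sizes with $\Delta/\log(2/\Delta)\ge Ce$. A failed estimate adds at most $\delta_{\rm F}/2$ to the false-alarm probability, which the proof leaves room for, and at most one to the delay.

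## IV. Summary and Outlook

We determined the cost of monitoring a reward function without knowing the scale of its changes. The cost depends on how deeply the candidate space–time boxes nest, and not on their number. A continuum of actions with known finite smoothness therefore permits adaptation at constant cost, while a fixed finite set of arms does not.

Our constants are large, and we make no claim about practical performance or about the regret of a complete restarting algorithm. Sharp constants remain open. So does the squared-exponential kernel, which has no compactly supported bumps.

## Appendix: Theoretical Results

In the analysis, every detector continues to probe after its alarm and after the horizon.

### A. Proof of Proposition III.1

Let $I=[\nu,\nu+n)$ be an interval of rounds within the horizon, and let $N(u)$ count the probes in cell $u$ during $I$. For $h=h_{s,u}$, restrict $\mathbb P_{\nu,h}$ and $\mathbb P_\infty$ to the rounds before $\nu+n$. By the chain rule, their KL divergence in either direction is at most $\Delta_s^2\mathbb E[N(u)]/2$, with the expectation taken under the first argument. We also use
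$$D(h)\ge n\,\mathbb P_{\nu,h}(\tau\ge\nu+n),\qquad \mathrm{KL}(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2. \tag{1}$$

Take $\nu=1$. Some cell has $\mathbb E_\infty N(u)\le n/M_s$, and hence $\mathrm{KL}(\mathbb P_\infty\|\mathbb P_{1,h})\le n/(2W_s)$. For $n=W_s/4$, Pinsker's inequality gives $\mathbb P_{1,h}(\tau>n)\ge5/8$, which proves the first term of part 1. In part 3, (1) with $E=\{\tau>n\}$ gives
$$\frac n{2W_s}\ge\frac78\log\frac1{\delta_{\rm D}}-\log2\ge\frac12\log\frac1{\delta_{\rm D}}.$$

For $n\le\sqrt T$, some interval $I$ has $\mathbb P_\infty(\tau\in I)\le2n\delta_{\rm F}/T\le2e^{-L/2}$. Feasibility implies $L\ge15$. If $\mathrm{KL}(\mathbb P_{\nu,h}\|\mathbb P_\infty)\le L/20$, then (1) gives $\mathbb P_{\nu,h}(\tau\in I)\le1/4$. Since $\mathbb P_{\nu,h}(\tau<\nu)\le1/8$, we obtain $D(h)\ge5n/8$.

The KL condition always holds for $n=\lfloor L\Delta_s^{-2}/10\rfloor$, which completes part 1. For data-independent probes, it holds for some $u$ with $n=\lfloor LW_s/10\rfloor$, which proves part 2. ∎

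### B. Proof of Theorem III.3

We first show that orders are always filled. We then bound the time to nominate a changed point and the time to confirm it.

**Lemma A.1.** *For all observation sequences, during every stage $r>g$ of a scale $s=(j,k)$, each router $(v,2r)$ of its lane with $v$ at level $j-r$ is called at least $bQ_r$ times.*

*Proof.* A router receives orders from at most one scale, because the levels in a lane are distinct. Let $Q$ be its order size, with $Q=0$ if it receives none. By the eligibility rule, its debts always lie in $[0,Q]$.

For each target, the number of probes sent equals the number of pointer visits plus the current debt. Therefore, over any $n$ consecutive calls to a router of length $\ell$, each target receives
$$\text{at least }nb^{-\ell}-Q-1\text{ pointer visits and at least }nb^{-\ell}-2Q-1\text{ probes.}\tag{2}$$

Since $g<r\le j$, we have $q\le2^{r-2}$. The step of the lane is thus at most $4^r$, and the stage contains $N\ge C_28^{-r}W_s$ lane probes.

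Put $i=j-r$. For $l\le i$, let $z_l$ be $b^l/N$ times the number of arrivals during the stage at the level-$l$ ancestor of $v$. Then $z_0=1$. Among $n$ consecutive arrivals at a cell, its router of length $\ell$ is called at least $2^{-\ell}n-1$ times. By (2), the jump from level $l-\ell$ to level $l$ contributes to $z_l$ at least
$$2^{-\ell}z_{l-\ell}-e_{l,\ell},\qquad e_{l,\ell}:=(2Q+2)b^l/N. \tag{3}$$

List the scales of the lane with level less than $i$ as $s_1,s_2,\dots$, with levels $j_1>j_2>\cdots$. Then $W_{s_p}\le(32b)^{-p}W_s$. In (3), $Q$ can be nonzero only for a jump from $j_p-r'$ to $j_p+r'$, in which case $Qb^l\le C_1(8b)^{r'}W_{s_p}$.

All contributions are nonnegative, so we may discard some. We discard:

- jumps landing at $l$ with $\ell>2(i-l)+4$;
- jumps from $j_p-r'$ to $j_p+r'$ with $r'>p-r$.

Mark level $0$, and mark each other level independently with probability $1/2$. The gaps between successive marks equal $\ell$ with probability $2^{-\ell}$. Let $\pi$ be the probability that $i$ is marked and no gap up to $i$ is a discarded jump. Induction on $l$ in (3) gives $z_i\ge\pi-E$, where $E$ is the sum of $e_{l,\ell}$ over retained jumps with $l\le i$.

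To bound $\pi$, condition on $i$ and the levels $j_p$ with $p\le r$ being marked. This event has probability at least $2^{-r-1}$. A discarded jump of the first kind, landing at $l$, requires $2(i-l)+4$ prescribed levels to be unmarked. One of the second kind is impossible for $p\le r$. For $p>r$, it requires $2(p-r)+1$ prescribed levels to be unmarked. A union bound gives
$$\pi\ge2^{-r-1}\Big(1-\frac1{12}-\frac16\Big)=\frac38\,2^{-r}.$$
For the errors,
$$NE\le\sum_{l\le i}2\big(2(i-l)+4\big)b^l+2C_1W_s\sum_{p>r}\sum_{r'=1}^{p-r}\frac{(8b)^{r'}}{(32b)^p}\le(9+2C_1)b^{-r}W_s.$$
For large $C_2$, this gives $E\le2^{-r}/8$ and $z_i\ge2^{-r}/4$. The number of calls to $(v,2r)$ is therefore at least
$$4^{-r}z_iNb^{-i}-1\ge\frac{C_2}4\Delta_s^{-2}\Big(\frac b{64}\Big)^r-1\ge bQ_r,$$
using $b\ge512$ and $C_2\ge8bC_1$. ∎

Each such match has at most $b$ contestants, so all orders are filled.

Now fix $h$ of scale $s=(j,k)$ and write $\Delta=\Delta_s$. By symmetry, assume $h(a)\ge\Delta$ for some $a$. We count the rounds of the upward copy, which loses a factor of two. As in Remark III.8, we allow the residuals of each scale $s'$ a bias of at most $\Delta_{s'}/(64j')$. Let $u^*$ be the level-$j$ cell containing $a$, and let $v_r$ be its ancestor at level $j-r$.

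• *Accuracy.* Call the match at $v_r$ *accurate* if every contestant's noise average has absolute value at most $2^{-r}\Delta/32$ when $r>g$, and at most $\Delta/32$ when $r=g$. Call a gate of scale $s'$ accurate if the noise average over its designated rounds has absolute value at most $\Delta_{s'}/8$.

Each average uses a fixed number of predictably chosen rounds. The sub-Gaussian tail bound therefore applies conditionally on the past, even though other scales use the same observations. For large $C_1$, the failure probabilities are at most
$$2be^{-C_12^r/2048}\le b^{-6(r+1)},\qquad 2b^ge^{-C_1g/2048}\le b^{-6(g+1)},\qquad 2e^{-C_1(j'+k')/128}\le b^{-6(j'+k')}\tag{4}$$
for stage $r>g$, stage $g$, and a gate of scale $s'$, respectively.

A nominee is *genuine* if its gate was accurate, and *spurious* otherwise. A genuine nominee $x$ of scale $s'$ arrives after the change and satisfies $h(x)\ge\Delta_{s'}/4$.

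Suppose that $u^*$ is a contestant in a stage $r$ that starts at or after $\nu$. Suppose also that the matches at $v_r,\dots,v_j$ and the gate are accurate. By Definition II.1, and apart from the bias, the score of a contestant $u$ is within $\Delta/16$ of $h(x_u)$ in stage $g$, and within $2^{-r'}\Delta/16$ in stage $r'>g$. Each match loses at most twice its error. By induction, each of these matches has a champion $u$ with
$$h(x_u)\ge\Delta-\frac\Delta{32}-\frac\Delta8-\sum_{r'\ge2}\frac{2^{-r'}\Delta}8-2j\cdot\frac\Delta{64j}=\frac{3\Delta}4,$$
and all thresholds $\Delta/2$ are met. The period then ends with a genuine nominee.

• *Time to nominate.* Number the periods of $s$ so that period $0$ contains $\nu$. Let $P^*\ge0$ be the first period with a genuine nominee. By (4), each period $P\ge1$ in which $u^*$ is eligible produces one with conditional probability at least $1/2$. The expected number of such periods in $[1,P^*]$ is thus at most $2$.

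For $r>g$, let $F_{P,r}$ be the event that $u^*$ competes in stage $r$ of period $P$ and that period has no genuine nominee. If the stage starts at or after $\nu$, this requires an inaccuracy in stage $r$, a later stage, or the gate. Otherwise, $u^*$ passed stage $r-1$ entirely before the change, so that match was inaccurate. In both cases, (4) gives
$$\mathbb P(F_{P,r}\mid\text{history before period }P)\le b^{-5r}.$$

Suppose $u^*$ is ineligible in a period $P\in[1,P^*]$. Let $P'<P$ be the last period in which it was eligible. Some outstanding debt was created in a stage $r$ of $P'$, and $F_{P',r}$ holds. By Lemma A.1 and (2), any $b^{2r}$ periods give $u^*[r]$ at least $bQ_r-Q_r-1\ge Q_r$ pointer visits. Hence $P-P'\le b^{2r}$.

For each $r$, at most $b^{2r}$ periods $P'\le0$ are relevant, along with an expected number of at most $2$ periods $P'\ge1$. The expected number of ineligible periods in $[1,P^*]$ is therefore at most
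$$\sum_{r\ge2}b^{2r}(b^{2r}+2)b^{-5r}\le1.$$
Thus $\mathbb EP^*\le3$, and the last round $\sigma$ of period $P^*$ satisfies $\mathbb E(\sigma-\nu)\le12n_s$.

• *Time to confirm.* Fix an integer $x\ge24N_k$. Let $S(y)$ be the total number of probes required by spurious nominees of index at most $k$ that arrive in $[\nu+2x-y,\nu+2x]$.

Gates use disjoint deterministic sets of rounds, so their inaccuracies are independent. Hence $S(y)$ is dominated by a sum of independent variables in $[0,N_k]$. For $y\ge N_k$, the mean of this sum is at most
$$\sum_{s':\,k'\le k}\Big(\frac y{3n_{s'}}+1\Big)N_{k'}\,b^{-6(j'+k')}\le\frac y{64},$$
because $N_{k'}\le n_{s'}$. Using $e^z-1\le2z$ on $[0,1]$, Chernoff's bound gives
$$\mathbb P\big(S(y)\ge y/16\big)\le e^{-y/(32N_k)}. \tag{5}$$

Suppose $\sigma\le\nu+x$, but no genuine nominee of index at most $k$ completes its test by round $\nu+2x$. Then the queue of these indices is nonempty throughout a maximal stretch of $y\ge x$ rounds ending at $\nu+2x$. Each index has at most one partly completed test, so genuine nominees receive at most $\sum_{k'\le k}N_{k'}\le2N_k$ probes. It follows that $S(y)\ge y/4-1-2N_k\ge y/8$. Hence $S(2^ix)\ge2^ix/16$ for some $i\ge1$.

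A completed test of a genuine nominee of index $k'$ fails only if its noise average is below $-2^{-k'}/16$. This has probability at most $e^{-2L}$, and at most $T$ tests start within the horizon. With (5),
$$\mathbb P\big(\min\{\tau,T\}>\nu+2x\big)\le\mathbb P(\sigma>\nu+x)+\sum_{i\ge1}e^{-2^ix/(32N_k)}+Te^{-2L}.$$
Summing over $x\le T$ gives $D(h)=\mathcal O(n_s+N_k)$, which is the stated bound.

• *False alarms.* Without a change, a test of index $k'$ raises the alarm only if its noise average exceeds $2^{-k'}/16$. Over both copies, the false-alarm probability is at most $Te^{-2L}\le\delta_{\rm F}/2$.

• *Number of lanes.* Repeatedly removing the maximal elements splits $\mathcal S$ into $m(\mathcal S)$ antichains, as in Mirsky's theorem. In an antichain, levels are distinct and $W_s$ increases strictly with the level. Each $W_s$ is a power of two, so taking every $\log_2(32b)$-th scale of an antichain gives a lane. ∎

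### C. Proof of Theorem III.4

Let $\lambda=\lfloor(\log m)/134\rfloor$. If $\lambda=0$, Proposition III.1 suffices. Otherwise, suppose for contradiction that $D(h_{s,u})\le\lambda W_s$ for all $s$ and $u$.

• *The sampling density.* Order the chain as $s_1\succ\dots\succ s_m$, and write $W_i$, $M_i$, $\Delta_i$ and $j_i$ for the parameters of $s_i$. The ratio $W_i/M_i=\Delta_i^{-2}$ strictly decreases along the chain, so it drops by a factor of at least $4$ at each step. Feasibility then gives $m\le L$ and $8\lambda W_1\le T$.

Partition the first $8\lambda W_1$ rounds into intervals of length $8\lambda W_i$. An *$i$-box* is the product of such an interval with a level-$j_i$ cell. Its volume is $V_i=8\lambda\Delta_i^{-2}$. These partitions are nested, because the $W_i$ are non-increasing powers of two and the $j_i$ are non-decreasing.

Let $N(R)$ count the pairs $(t,A_t)$ in a box $R$. Draw an independent uniform point of $\{1,\dots,8\lambda W_1\}\times\mathcal A$. Let $R_i$ be its $i$-box, and set $Z_i=N(R_i)/V_i$. Given the probes, $(Z_i)$ is a nonnegative martingale with mean one. By Doob's inequality, its number $U$ of upcrossings of $[8,16]$ satisfies
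$$\mathbb E_\infty U\le\tfrac18\,\mathbb E_\infty(Z_m-8)^+\le\tfrac18. \tag{6}$$

• *Changes that switch off.* Let $p=100\lambda$ and fix $i\le m-p$. For an $(i+p)$-box $R=I\times u$, let $\mathbb Q_R$ be the law in which $h_{s_{i+p},u}$ affects only the first $16V_{i+p}$ probes in $R$. Let $\Lambda_R$ be its likelihood ratio with respect to $\mathbb P_\infty$.

The squared mean shifts sum to at most $128\lambda$, so $\mathbb E_\infty\Lambda_R^2\le e^{128\lambda}$. Distinct boxes affect disjoint sets of probes. The product $\Lambda_R\Lambda_{R'}$ is therefore also a likelihood ratio, and it has mean one.

Each $i$-box $R^+$ contains at least $4^p\ge64e^{128\lambda}$ such boxes $R$. The uniform mixture of their laws $\mathbb Q_R$ thus has $\chi^2$-divergence at most $1/64$ from $\mathbb P_\infty$. Its total variation distance from $\mathbb P_\infty$ is at most $1/16$.

• *Forced upcrossings.* Let $\mathbb Q$ be the joint law obtained by drawing the uniform point and then running the detector under $\mathbb Q_{R_{i+p}}$. Given $R_i$, the event $\{\tau\le T\}\cup\{Z_i>8\}$ depends only on the detector's transcript. Admissibility, Markov's inequality and the mixture bound give
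$$\mathbb Q(\tau\le T\text{ or }Z_i>8)\le\tfrac18+\tfrac18+\tfrac1{16}.$$

For $R=I\times u$, let $\nu$ be the first round of $I$ and let $h=h_{s_{i+p},u}$. On the event $\{N(R)<16V_{i+p}\}$, the laws $\mathbb Q_R$ and $\mathbb P_{\nu,h}$ agree through the end of $I$. The assumed delay bound and (1) yield
$$\mathbb Q(Z_{i+p}<16,\ \tau>T)\le\tfrac18.$$
Consequently, $\mathbb Q(Z_i\le8,\ Z_{i+p}\ge16)\ge1/2$. By the Cauchy–Schwarz inequality,
$$\mathbb P_\infty(Z_i\le8,\ Z_{i+p}\ge16)\ge\tfrac14e^{-128\lambda}.$$

For $i=1,1+p,1+2p,\dots$, these events give distinct upcrossings. By (6), $\lfloor(m-1)/p\rfloor\le e^{128\lambda}/2$. Hence $m\le100\lambda e^{128\lambda}\le e^{133\lambda}$, which contradicts $m\ge e^{134\lambda}$. ∎

### D. Proof of Corollary III.5

We first show that, for some $C_0\ge1$ and $0<\gamma\le\min\{1,\beta\}$, every $h$ in the class with $\|h\|_\infty\le1$ satisfies
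$$|h(a)-h(a')|\le C_0\|h\|_\infty^{1-\gamma/\beta}\|a-a'\|_\infty^\gamma. \tag{7}$$
For $\mathcal H_\beta$, take $\gamma=\beta$.

The Matérn space consists of the restrictions of functions in $H^{\beta+d/2}(\mathbb R^d)$, with an equivalent norm [16, Ch. 10]. Fix an integer $p>\max\{1,\beta\}$. By Cauchy–Schwarz in the Fourier domain, the $p$th difference of $h\in\mathcal K_\beta$ with a step of length $y$ is at most
$$C\Big(\int\min\{1,y\|\xi\|\}^{2p}\,\|\xi\|^{-2\beta-d}\,d\xi\Big)^{1/2}\le C'y^\beta.$$
Marchaud's inequality [17, Ch. 2, Thm. 8.1] states that, on an interval of length $w$, the sup-norm moduli of smoothness satisfy
$$\omega_1(t)\le C_p\,t\Big(\int_t^w\frac{\omega_p(y)}{y^2}\,dy+\frac{\|h\|_\infty}w\Big),\qquad 0<t\le w.$$
Apply it on axis-parallel segments of length $w=\|h\|_\infty^{1/\beta}$, with $\gamma=\min\{1,\beta\}/2$. This gives $\omega_1(t)\le Cw^{\beta-\gamma}t^\gamma$ for $t\le w$. For increments longer than $w$, the same bound follows from $|h|\le w^\beta$. Summing over coordinates proves (7).

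Choose $\rho$ with $\rho^\gamma\ge2$. Let $j(k)$ be the least integer with $\rho^{j}\ge(64C_0)^{1/\gamma}2^{k/\beta}$. By (7), every $h$ with $2^{-k}\le\|h\|_\infty\le2^{1-k}$ has scale $s=(j(k),k)$, and $M_s=\Theta(\Delta^{-d/\beta})$.

Let $\mathcal S$ consist of those of these scales with $W_s\le T$. For the others, the bound follows from $D(h)\le T$. The level $j(k)$ is non-decreasing in $k$ and $W_s$ is strictly increasing, so two scales are comparable only if their levels agree. At most $\beta\log_2\rho+1$ values of $k$ share a level. Thus $m(\mathcal S)=\mathcal O(1)$. Since $k^4=\mathcal O(M_s)$, Theorem III.3 gives the upper bound.

For the lower bounds, fix a smooth $\varphi\ge0$ supported in $(0,1)^d$, with maximum one. For cells of side $w$, set
$$h_{s,u}(a)=\Delta\,\varphi\big((a-x_u)/w\big). \tag{8}$$
The Hölder constant of this function (for $\beta\le1$) and its $H^{\beta+d/2}$ norm are $\mathcal O(\Delta w^{-\beta})$. It therefore belongs to the class whenever $C_3\Delta\le w^\beta$, for a constant $C_3\ge1$. Take the finest such level, choose $\Delta_s\in[\Delta,2\Delta)$, and apply Proposition III.1. ∎

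### E. Proofs of Corollaries III.6 and III.7

For Corollary III.6, choose $\rho$ with $\rho^{\beta_0}\ge2$. Give every scale with $W_s\le T$ its own lane, in increasing order of $j+k$. Then $q\le(j+k)^2$. As in Appendix D, each $h\in\mathcal H_\beta$ has a scale with $M_s=\mathcal O(\Delta^{-d/\beta})$ and $j+k=\mathcal O(\log(2/\Delta))$, uniformly in $\beta\in[\beta_0,\beta_1]$. Theorem III.3 gives the upper bound.

For the converse, $C_3$ can be chosen uniformly over $\beta\in(0,1]$. Let $j$ be the least level whose side $w$ satisfies $w^{\beta_0}\le\epsilon$. The scales $(j,k)$ with $C_32^{-k}\in[w^{\beta_1},w^{\beta_0}]$ form a chain of length $\Theta(\log(1/\epsilon))$. They are feasible under the condition on $T$.

For each such $k$, put $\Delta=2^{-k}$ and define $\beta$ by $w^\beta=C_3\Delta$. The bumps (8) lie in $\mathcal H_\beta$, and $W_s=\Theta(\Delta^{-2-d/\beta})$. Theorem III.4 gives the claim.

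For Corollary III.7, take $d=1$ and $\rho=512$, and identify the arms with the cells of the level $j$ for which $b^j=K$. Changes are constant on these cells, so $h$ has scale $(j,k)$ whenever $\Delta\ge2^{-k}$. Placing $(j,k)$ in lane $k$ gives the upper bound by Theorem III.3. The scales $(j,1),\dots,(j,m)$ form a chain, and Theorem III.4 with $h_{s,u}=\Delta_s\mathbf 1_u$ gives the lower bound. ∎
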